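# Optimal growth rate in depth of the universal estimation error for sigmoid networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the universal estimation error of logistic networks with $l$ layers of unrestricted width, inputs in a cube of $\mathbb R^d$, and weights of $\ell_1$ norm at most $C>4$ entering each neuron. For $n$ samples, labels in $[0,1]$ and the square or absolute loss, we prove that the error has order $\min\{1,(C/4)^{dl/4}n^{-1/2}\}$ when $d\le3$. When $d\ge4$, we show that the classical bound $\min\{1,(C/4)^l\sqrt{\log d/n}\}$ is attained up to a factor $e^{O(\sqrt l)}$ for $d=4$ and $l^{O(1/\log d)}$ for $d\ge5$. Constants depend only on $C$ and the side of the cube. This determines the exponential rate of growth with depth in every dimension, and shows that dimension four is critical.

## 1 Background

Norm-based bounds for neural networks lose a constant factor at each layer. For a linear or ReLU network some such loss is unavoidable, because the output itself can grow geometrically. The output of a sigmoid network stays in $[0,1]$. If its estimation error grows geometrically, the reason must be that the network can fit more and more data. In this paper we find out how fast this happens.

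We work in the setting of E and Wang [8, Section 6.4]. Let $\Omega=[-B,B]^d$ and $\sigma(z)=1/(1+e^{-z})$. Let $\mathcal H_0$ consist of the $d$ coordinate functions, and put
$$\mathcal H_l=\Big\{\sigma\Big(\sum_{i=1}^N w_ih_i\Big):N\in\mathbb N,\ h_i\in\mathcal H_{l-1},\ \sum_i|w_i|\le C\Big\}.$$
The data $(X_i,Y_i)$, $1\le i\le n$, are independent with law $\mu$ on $\Omega\times[0,1]$, and $\mu_n$ is their empirical measure. The loss $L(h)$ is either $(h(X)-Y)^2$ or $|h(X)-Y|$. The excess loss class is $\mathcal F=\{L(h)-L(h^*):h\in\mathcal H_l\}$. Usually $h^*$ is a risk minimizer, but our estimates hold for every choice of $h^*\in\mathcal H_l$. The *universal estimation error* is
$$\mathcal E_n(\mathcal H_l)=\sup_\mu\ \mathbb E\sup_{f\in\mathcal F}|\mathbb E_{\mu_n}f-\mathbb E_\mu f|.$$

E and Wang bound this quantity by a multiple of $C^l\sqrt{\log d/n}$. Since $\sigma$ is $1/4$-Lipschitz, it is routine for $C>4$ to replace $C$ by
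$$A=C/4.$$
We ask how much further the bound can be improved. Define
$$D^+=\begin{cases}A^{dl/2}&d\le3,\\ A^{2l}\log d&d\ge4,\end{cases}
\qquad
D^-=\begin{cases}D^+&d\le3,\\ D^+e^{-K\sqrt l}&d=4,\\ D^+\,l^{-K/\log d}&d\ge5.\end{cases}\tag{1.1}$$
Our answer, Theorem 5.2, is that for $C>4$ and all $n,l,d\ge1$,
$$c\min\{1,\sqrt{D^-/n}\}\le\mathcal E_n(\mathcal H_l)\le K\min\{1,\sqrt{D^+/n}\}.\tag{1.2}$$
For $d\le3$ the classical bound can therefore be improved exponentially, and (1.2) gives the exact order. For $d\ge4$ the base $C/4$ cannot be lowered. If $d\ge5$ and $l$ is at most a fixed power of $d$, only the constant can be improved. We do not know whether the subexponential factors in $D^-$ are necessary.

Throughout, $\log$ has base 2. The positive constants $c,K,K_1,\dots$ depend only on $B$ and $C$ unless another dependence is indicated, and $c,K$ may change from line to line. We assume $C>4$ except in Section 6.2.

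## 2 Preliminaries

### 2.1 Rademacher average and fat-shattering dimension

For independent uniform signs $r_i$, the Rademacher average of a class $\mathcal G$ is
$$R(\mathcal G/\mu_n)=\mathbb E_r\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n r_ig(X_i)\Big|.$$
If $\mathcal G=-\mathcal G$, the absolute value can be omitted. We use the contraction principle [12, Theorem 4.12 and its proof]. Applying a 1-Lipschitz map to each coordinate does not increase $\mathbb E\sup_{t\in T}\sum_i r_it_i$. If the maps vanish at zero, it increases $\mathbb E\sup_{t\in T}|\sum_i r_it_i|$ by a factor of at most two.

A finite set $P$ is $\epsilon$-shattered by $\mathcal H$ if there is a function $t$ on $P$ such that every $s\in\{\pm1\}^P$ satisfies $s(h-t)\ge\epsilon$ on $P$ for some $h\in\mathcal H$. The largest size of such a set is $\mathrm{fat}_\epsilon(\mathcal H)$.

### 2.2 Centered networks

For $l\ge1$, let $\mathcal G_l=\{2h-1:h\in\mathcal H_l\}$, and let $\mathcal V_l$ be its convex hull. Negating the last weights shows that both classes are symmetric. Since $2\sigma(z)-1=\tanh(z/2)$, we have $\mathcal G_1=\{\tanh(w\cdot x/2):\|w\|_1\le C\}$. Although the networks have no bias terms, later layers can produce them at no cost.

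**Lemma 2.1** *For every $C>0$ and $l\ge1$,*
$$\mathcal G_{l+1}=\{\tanh(A(u+t)):u\in\mathcal V_l,\ t\in[-1,1]\}.$$

*Proof* If $h_i=(1+g_i)/2$, then $\frac12\sum w_ih_i=A(u+t)$ with $u=\sum w_ig_i/C\in\mathcal V_l$ and $t=\sum w_i/C$. Conversely, let $u=\sum\lambda_ig_i$ be a convex combination and let $|t|\le1$. Give weight $C\lambda_i(1+t)/2$ to $(1+g_i)/2$ and weight $-C\lambda_i(1-t)/2$ to $(1-g_i)/2$. These weights have $\ell_1$ norm $C$, and the weighted sum is $2A(u+t)$. □

### 2.3 Entropy bounds

Let $\mathbb N(\epsilon,\mathcal G)$ be the covering number in the supremum norm on $\Omega$. We need Dudley's entropy bound, in the form given in [8, Theorem 3.3], and Bronshtein's theorem [5].

**Theorem 2.2** *Suppose that $\mathcal G$ contains zero, is uniformly bounded by 1, and satisfies $\log\mathbb N(\epsilon,\mathcal G)\le\gamma\epsilon^{-p}$ for $0<\epsilon\le1$, where $\gamma>1$ and $0<p<2$. Then $R(\mathcal G/\mu_n)\le K_p\sqrt{\gamma/n}$.*

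**Theorem 2.3** *The class $\mathcal C$ of convex functions on $\Omega$ that are bounded by $M$ and are $M$-Lipschitz satisfies $\log\mathbb N(\epsilon,\mathcal C)\le K_d(M/\epsilon)^{d/2}$ for $0<\epsilon\le M$.*

Bounds for sigmoid networks in terms of $\ell_1$ norms go back to Bartlett [1]. The layer-by-layer contraction argument appears in [3, 11]. In low dimension one can also use the Lipschitz constant $KA^l$ of the network. This gives $A^{l/2}/\sqrt n$ for $d=1$, and no gain for $d\ge2$.

Lower bounds containing the product of the layer norms are proved in [2, 9, 15] for linear or ReLU activations. There the extra layers rescale a linear or shallow predictor. The entropy lower bounds in the recent work [14] are inherited from shallow classes. We know of no earlier lower bound that identifies the exponential rate in depth for a bounded activation in fixed dimension.

Our arguments borrow several ideas. The upper bound is a quantitative form of Hartman's composition theorem for differences of convex functions [10], written with the control functions of [17]. The lower bound uses the link between Walsh expansions and threshold weights [6], a splitting of variables in the spirit of threshold circuit synthesis [13], random self-correction [4], and a Cantor encoding of bits [16]. The main issue is to combine these without losing a constant factor at every layer.

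## 3 Upper bound

We first record the classical bound with the correct Lipschitz constant.

**Theorem 3.1** *For all $d,l\ge1$, every empirical measure and every $\epsilon>0$,*
$$R(\mathcal G_l/\mu_n)\le KA^l\sqrt{\frac{\log(2d)}n},\qquad \mathrm{fat}_\epsilon(\mathcal H_l)\le K\epsilon^{-2}A^{2l}\log(2d).$$

*Proof* Contraction and the subgaussian maximal inequality give $R(\mathcal G_1/\mu_n)\le K\sqrt{\log(2d)/n}$. By Lemma 2.1 and contraction,
$$R(\mathcal G_{l+1}/\mu_n)\le A\big(R(\mathcal G_l/\mu_n)+n^{-1/2}\big).\tag{3.1}$$
Since $A>1$, iteration proves the first assertion. On a set that is $\epsilon$-shattered by $\mathcal H_l$, the Rademacher average of $\mathcal G_l$ is at least $2\epsilon$. This proves the second. □

To do better, we compare networks with convex functions. Say that $\varphi$ *controls* $u$ if both $\varphi+u$ and $\varphi-u$ are convex on $\mathbb R^d$. The important feature of the next lemma is that the coefficient of $\varphi$ is exactly one.

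**Lemma 3.2** *Let $\rho(z)=|z-\tanh z|$. If $\varphi$ controls $u$, then $\varphi+\rho(u)$ controls $\tanh u$.*

*Proof* The function $\rho+\tanh$ equals $z$ for $z\ge0$ and $2\tanh z-z$ for $z\le0$. Its derivative is nondecreasing and lies in $[-1,1]$, so it is convex and 1-Lipschitz. The same holds for its reflection $\rho-\tanh$.

Let $\psi$ be either of these two functions. Then $\psi$ is a supremum of affine functions with slopes $\lambda\in[-1,1]$. For each such slope, $\varphi+\lambda u$ is a convex combination of $\varphi+u$ and $\varphi-u$. Hence $\varphi+\psi(u)$ is a supremum of convex functions, and is convex. □

**Theorem 3.3** *Every element of $\mathcal G_l$ is a difference of two convex functions on $\Omega$ that are bounded by $KA^l$ and are $KA^l$-Lipschitz. Consequently, for $d\le3$ and $0<\epsilon\le1$,*
$$R(\mathcal G_l/\mu_n)\le\frac{KA^{dl/4}}{\sqrt n},\qquad \mathrm{fat}_\epsilon(\mathcal H_l)\le K(A^l/\epsilon)^{d/2}.$$

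*Proof* Regard the networks as functions on $\mathbb R^d$. We claim that every element of $\mathcal V_l$ has a control $\varphi$ with $0\le\varphi\le M_l$ on $[-2B,2B]^d$, where
$$M_1=CB,\qquad M_{l+1}=AM_l+2A.$$
This property passes to convex combinations, so it suffices to check it on $\mathcal G_l$. For $l=1$, apply Lemma 3.2 to $w\cdot x/2$, which is controlled by zero, and use $\rho(z)\le|z|$. If $\varphi$ controls $u\in\mathcal V_l$, then $A\varphi$ controls $A(u+t)$, and $|A(u+t)|\le2A$. Lemmas 2.1 and 3.2 complete the induction.

We have $M_l\le KA^l$. Write $g=\frac12(\varphi+g)-\frac12(\varphi-g)$. Both terms are convex and bounded by $KA^l$ on the doubled cube. They are therefore $KA^l$-Lipschitz on $\Omega$.

For $d\le3$, Theorem 2.3 now gives $\log\mathbb N(\epsilon,\mathcal G_l)\le K(A^l/\epsilon)^{d/2}$, and Theorem 2.2 applies with $p=d/2$. Finally, if $\mathcal H_l$ $\epsilon$-shatters $D$ points, then $\mathcal G_l$ contains $2^D$ functions at mutual distances at least $4\epsilon$. Thus $D\le\log\mathbb N(\epsilon,\mathcal G_l)$. □

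## 4 Lower bound

In this section we construct large shattered sets. Let $\Phi(z)=\tanh(Az)$, and let $a\in(0,1)$ be its positive fixed point.

**Theorem 4.1** *Let $C>4$ and $0<\epsilon<a/2$. There are $c_\epsilon>0$ and $l_\epsilon$, depending only on $B,C,\epsilon$, with the following property. For all $d\ge1$ and $l\ge l_\epsilon$, there is a set of at least $c_\epsilon D^-$ points of $\Omega$ on which every sign function $s$ satisfies $sg\ge2\epsilon$ for some $g\in\mathcal G_l$. In particular,*
$$\mathrm{fat}_\epsilon(\mathcal H_l)\ge c_\epsilon D^-.$$

The construction proceeds in rounds. Each round multiplies the number of shattered points by a large number $N$, at the cost of an amplification by $K\sqrt N$. The losses in (1.1) come from the accumulation of the constants $K$.

### 4.1 The price of a sign function

Use the coordinates $\xi_i=\Phi(\tanh(Cx_i/2))/a$. As $x$ ranges over $\Omega$, the vector $\xi$ covers $[-\theta,\theta]^d$ for some $\theta\in(0,1]$ depending only on $B$ and $C$. Fix a finite set $P\subset\Omega$ on which all $|\xi_i|\le\theta$, and define
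$$\mathcal U_l=\{u\in[-1,1]^P:au\in\mathcal V_l|_P\},\qquad l\ge2.$$
These sets are convex and symmetric. By Lemma 2.1 they contain the constant 1, and $\xi_i\in\mathcal U_2$. Moreover, the odd increasing map $\Psi(u)=\Phi(au)/a$ sends $\mathcal U_l$ into $\mathcal U_{l+1}$.

A *partial sign function* is a map $s:P\to\{-1,0,1\}$, and its support is $\{s\ne0\}$. Its *price* is
$$\kappa(s)=\inf\{A^l/\gamma:\ l\ge2,\ 0<\gamma\le1,\ \text{some }u\in\mathcal U_l\text{ has }su\ge\gamma\text{ on the support of }s\}.$$
Restricting the support does not increase the price.

**Lemma 4.2** *For $0<|u|\le1$, the iterates of $\Psi$ satisfy*
$$|\Psi^j(u)|\ge1-\frac1{A^j|u|}.\tag{4.1}$$
*Consequently, if $0<\delta<1$ and $A^l>\kappa(s)/\delta$, then some $v\in\mathcal U_l$ satisfies $|v-s|\le\delta$ on the support of $s$.*

*Proof* Lazarević's inequality $\sinh^3t\ge t^3\cosh t$ for $t\ge0$ follows by comparing Taylor coefficients. It shows that $\coth^2t-t^{-2}$ is increasing for $t>0$. Comparing its values at $Az$ and $Aa$ gives
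$$\Phi(z)^{-2}-a^{-2}\le A^{-2}(z^{-2}-a^{-2}),\qquad0<z\le a.$$
Hence $\Psi^j(u)^{-2}\le1+(A^ju)^{-2}$, which implies (4.1).

For the second assertion, choose $l_0,\gamma,u$ in the definition of the price with $A^{l_0}/\gamma<\delta A^l$. Then $l>l_0$, and $v=\Psi^{l-l_0}(u)$ has the required property. □

**Lemma 4.3** *For partial sign functions $s$ and $s'$,*
$$\kappa(ss')\le K\max\{\kappa(s),\kappa(s')\}.$$

*Proof* Let $M$ be the maximum on the right, and restrict both functions to their common support. Lemma 4.2 gives approximations $u,u'\in\mathcal U_l$ with error at most $1/8$, where $A^l\le8AM$. On the common support, $(u+u'-1)/3$ has the sign of $\min(s,s')$ and modulus at least $1/4$. Thus $\kappa(\min(s,s'))\le32AM$.

On the same set,
$$ss'=2\min(s,s')-s-s'+1.$$
Approximate $\min(s,s')$, $s$ and $s'$ to within $1/8$ at a common depth $l'$ with $A^{l'}\le KM$. Substituting and dividing by 5 gives an element of $\mathcal U_{l'}$ with sign $ss'$ and modulus at least $1/10$. □

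**Lemma 4.4** *Suppose that the values of $\xi_i$ on $P$ lie in $N$ disjoint intervals, separated by gaps of length at least $2\eta$, where $0<\eta\le1$. Then every sign function that depends only on the interval containing $\xi_i$ has price at most $KN/\eta$.*

*Proof* We may assume that every interval contains a value of $\xi_i$. Let $t_1<\dots<t_{N-1}$ be the midpoints of the gaps, and choose the least $j$ with $A^j\ge8/\eta$. Put
$$v_0=1,\qquad v_k=\Psi^j\big((\xi_i-t_k)/2\big)\quad(0<k<N),\qquad v_N=-1.$$
These functions belong to $\mathcal U_{j+2}$ and decrease with $k$. By (4.1), they have modulus at least $3/4$.

The functions $u_k=(v_{k-1}-v_k)/2\in\mathcal U_{j+2}$ are therefore nonnegative and sum to one, and $u_k\ge3/4$ on the $k$th interval. For any signs $s_k$, the function $N^{-1}\sum_ks_ku_k$ has sign $s_k$ and modulus at least $1/(2N)$ on that interval. □

### 4.2 Adding bits

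The next lemma describes one round. Its proof adds up $N$ approximate terms of a Walsh expansion. We can afford only constant accuracy in each term, so we arrange for the errors to be independent and centered.

**Lemma 4.5** *Suppose that each $p\in P$ has labels $\pi(p)\in I$ and $y(p)\in\{\pm1\}^k$, where $I$ is finite. Suppose also that $\alpha(\pi)\chi(y)$ has price at most $M$ for every $\alpha\in\{\pm1\}^I$ and every Walsh character $\chi(y)=\prod_{j\in S}y_j$, $S\subset\{1,\dots,k\}$. Then every sign function $f(\pi,y)$ has price at most $KM2^{k/2}$.*

*Proof* Let $N=2^k$. Fix absolute constants $\Lambda\ge1$ and $\delta>0$ such that
$$\Lambda\delta+\|(|\zeta|-\Lambda)_+\|_{L_2}\le10^{-3}\tag{4.2}$$
for a standard Gaussian variable $\zeta$. Choose $l$ with $M/\delta<A^l\le AM/\delta$. Lemma 4.2 supplies $u_{\chi,\alpha}\in\mathcal U_l$ with
$$|u_{\chi,\alpha}-\alpha(\pi)\chi(y)|\le\delta\quad\text{on }P.\tag{4.3}$$
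We choose them so that $u_{\chi,-\alpha}=-u_{\chi,\alpha}$, and extend $\alpha\mapsto u_{\chi,\alpha}$ multilinearly to $[-1,1]^I$. The extension is odd, takes values in $\mathcal U_l$, and still satisfies (4.3).

We first treat a random target. Let $Z(i,y)$, for $i\in I$ and $y\in\{\pm1\}^k$, be independent standard Gaussian variables. Their Walsh coefficients
$$\widehat Z_\chi(i)=N^{-1/2}\sum_yZ(i,y)\chi(y)$$
are again independent standard Gaussian variables. Let $\alpha_\chi$ be the vector $\widehat Z_\chi/\Lambda$ with its entries clipped to $[-1,1]$, and put
$$F_Z=\frac1N\sum_\chi u_{\chi,\alpha_\chi}\in\mathcal U_l.$$
At a point $p$ with labels $(i,y)$, Fourier inversion gives
$$\Lambda\sqrt N\,F_Z(p)-Z(i,y)=\frac1{\sqrt N}\sum_\chi\Big(\Lambda u_{\chi,\alpha_\chi}(p)-\widehat Z_\chi(i)\chi(y)\Big).\tag{4.4}$$
The summand indexed by $\chi$ is an odd function of the vector $\widehat Z_\chi$ alone. The summands are therefore independent and centered. Each has $L_2$ norm at most $10^{-3}$ by (4.2) and (4.3), so the left side of (4.4) also has $L_2$ norm at most $10^{-3}$.

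The modulus of (4.4) thus exceeds $0.01$ with probability at most $0.01$. Also, $|Z(i,y)|<0.02$ has probability at most $0.02$. Hence, for each $p$, with probability at least $0.97$,
$$F_Z(p)\operatorname{sign}Z(i,y)\ge\frac1{100\Lambda\sqrt N}.\tag{4.5}$$
Let $s_Z(p)=\operatorname{sign}Z(i,y)$ where (4.5) holds, and let $s_Z(p)=0$ elsewhere. Then $\kappa(s_Z)\le KM\sqrt N$ for every realization of $Z$.

Now let $f$ be any sign function of the labels. The array $fZ$ has the same law as $Z$. The partial sign function $s_Zs_{fZ}$ agrees with $f$ on its support, and this support contains any given point with probability at least $0.94$. By Lemma 4.3, its price is at most $KM\sqrt N$.

Use Lemma 4.2 to approximate $s_Zs_{fZ}$ to within $1/2$ on its support by $v_Z\in\mathcal U_{l'}$. Here $l'$ does not depend on $Z$, and $A^{l'}\le KM\sqrt N$. There are only finitely many partial sign functions, so we may take $v_Z$ to be measurable with finitely many values. Then $\mathbb Ev_Z\in\mathcal U_{l'}$, and at every point of $P$,
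$$f\,\mathbb Ev_Z\ge0.94\cdot\tfrac12-0.06>\tfrac13.$$
This proves the lemma. □

### 4.3 The data set

Let $q\le d$, $J$ and $b$ be positive integers. The points of $P$ will be indexed by
$$z\in\{1,\dots,b\},\qquad y\in\{\pm1\}^{qJ}.$$
We store $J$ bits in each of the first $q$ coordinates. For $1\le j\le J$, put
$$\gamma_j=\frac1{4\min(j,J+1-j)^2},\qquad \omega_j=2^{-j}\sum_{k=j}^J\gamma_k,$$
and define
$$\xi_i=\theta\sum_{j=1}^J\omega_j\,y_{(j-1)q+i},\qquad1\le i\le q.$$
Since $\sum_j\gamma_j<1$, we have $|\xi_i|\le\theta$.

The remaining choices depend on whether $d$ exceeds a large constant $d_0$, which will be fixed below.

- If $d<d_0$, take $q=d$ and $b=1$.
- If $d\ge d_0$, take $q=\lceil d/2\rceil$ and $b=\lfloor\frac12\log(d/2)\rfloor$. At least $4^b$ coordinates remain. Use them to store $\theta\alpha(z)\chi(y_1,\dots,y_b)$, for all $\alpha\in\{\pm1\}^b$ and all Walsh characters $\chi$. Set any unused coordinates to zero.

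For $0\le m\le qJ$, let $Q(m)$ be the largest value of $\log\kappa(s)$ over sign functions $s$ of $(z,y_1,\dots,y_m)$. Let $T(m)$ be the largest value of $\log\kappa(\chi)$ over Walsh characters of $y_1,\dots,y_m$. Lemmas 4.3 and 4.5, with $\pi=(z,y_1,\dots,y_m)$, give the basic recursion
$$Q(m')\le\max\{Q(m),T(m')\}+\frac{m'-m}2+K_1,\qquad m<m'.\tag{4.6}$$
We always have $Q(0)\le K$. If $d\ge d_0$, the stored functions $\alpha\chi$ have price at most $A^2/\theta$, so Lemma 4.5 also gives
$$Q(m)\le m/2+K,\qquad m\le b.\tag{4.7}$$

It remains to estimate $T$. The definition of $\omega_k$ gives
$$\omega_k-\sum_{j>k}\omega_j\ge2^{-k}\gamma_k.$$
The first $j$ bits stored in a coordinate therefore divide its values among $2^j$ intervals, separated by gaps of length at least $2\theta\min_{k\le j}2^{-k}\gamma_k$. Since $\gamma_k\ge\gamma_j/(1+j-k)^2$ for $k\le j$, these gaps have length at least $c2^{-j}\gamma_j$. By Lemma 4.4, every sign function of those $j$ bits has price at most $K4^j/\gamma_j$.

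For $m\ge1$, a character of $y_1,\dots,y_m$ is a product of at most $\min(m,q)$ such functions, with $j=\lceil m/q\rceil$. Multiplying them along a balanced binary tree and using Lemma 4.3, we obtain
$$T(m)\le2j+\log(1/\gamma_j)+K\log(2\min(m,q)).$$
In particular,
$$T(m)\le\frac{2m}q+K_2\log(m+1),\qquad1\le m\le qJ,\tag{4.8}$$
and, when $q=d\le3$,
$$T(dj)\le2j+2\log(J+1-j)+K_2,\qquad1\le j\le J.\tag{4.9}$$
The constants $K_1$ and $K_2$ do not depend on $J$, $d$ or $d_0$.

### 4.4 Proof of Theorem 4.1

Let $\delta=1-2\epsilon/a$, and suppose that
$$Q(m)<(l-1)\log A+\log\delta.\tag{4.10}$$
By Lemma 4.2, every sign function $s$ of $(z,y_1,\dots,y_m)$ satisfies $sv\ge1-\delta$ for some $v\in\mathcal U_{l-1}$. The function $\Phi(av)$ is the restriction of an element of $\mathcal G_l$. Since $\Phi(t)\ge t$ on $[0,a]$, it satisfies $s\Phi(av)\ge2\epsilon$. Choosing one point for each label gives a set of $b2^m$ points with the required property. We now find a large $m$ satisfying (4.10).

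*Case $d\le3$.* Fix an integer $k$ with $k/2\ge K_1+2\log(1+k)$. We claim that
$$Q(dj)\le2j+2\log(J+1-j)+K_3,\qquad0\le j\le J.\tag{4.11}$$
For $j<k$, this follows from $Q(0)\le K$, (4.6) and (4.8), provided that $K_3$ is large enough.

For $j\ge k$, apply (4.6) with $m=d(j-k)$ and $m'=dj$. By induction, the first term of the maximum leads to the bound
$$2(j-k)+2\log(J+1-j+k)+K_3+\frac{3k}2+K_1.$$
This is at most the right side of (4.11), by the choice of $k$ and the inequality $J+1-j+k\le(J+1-j)(1+k)$. By (4.9), the second term also leads to (4.11) if $K_3\ge K_2+3k/2+K_1$. This proves the claim.

Thus $Q(dJ)\le2J+K_3$. For large $l$, condition (4.10) holds with $m=dJ$ for some $J\ge\frac12l\log A-K_\epsilon$. We obtain $2^{dJ}\ge c_\epsilon A^{dl/2}$ points.

In the remaining cases, put $\Delta(m)=\max\{0,Q(m)-m/2\}$. Then (4.6) implies
$$\Delta(m')\le\max\{\Delta(m),\,T(m')-m/2\}+K_1,\qquad m<m'.\tag{4.12}$$

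*Case $d=4$.* Pass from $0$ to $m\ge1$ in at most $\lceil\sqrt m\,\rceil$ steps, each of length at most $\lceil\sqrt m\,\rceil$. By (4.8) with $q=4$, the second term of the maximum in (4.12) is at most $K\sqrt m$ at every step. Each step adds $K_1$, so $\Delta(m)\le K\sqrt m$.

*Case $d\ge5$.* Define the nondecreasing function
$$\tau(m)=\big\lceil4m/q+2K_2\log(m+1)\big\rceil.$$
By (4.8) and (4.12), we have $\Delta(m)\le\Delta(\tau(m))+K_1$ whenever $\tau(m)<m$.

Choose $d_0$ so large that, for $d\ge d_0$ and the corresponding $q$ and $b$,
$$\tau(m)<m\quad(m>b),\qquad \tau(m)\le m/\sqrt d\quad(m\ge d),\qquad \tau(\tau(d))\le b.$$
This is possible because $q\ge d/2$, the number $b$ has order $\log d$, and $\tau(\tau(d))=O(\log\log d)$. Starting from $m\ge1$, at most $3+2\log m/\log d$ applications of $\tau$ lead to a value at most $b$. Together with (4.7), this gives
$$\Delta(m)\le K\Big(1+\frac{\log m}{\log d}\Big).\tag{4.13}$$

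If $5\le d<d_0$, then $4/q\le4/5$, so $\tau(m)\le0.9m$ for all $m$ above some constant. Below that constant, $\Delta(m)\le K$ by one application of (4.12) starting at zero. Hence $\Delta(m)\le K(1+\log m)$. This is again (4.13), because $d$ is bounded.

To finish the last two cases, let $\Delta^*=K\sqrt l$ if $d=4$, and $\Delta^*=K(1+\log l/\log d)$ if $d\ge5$. With $K$ large enough, $\Delta(m)\le\Delta^*$ whenever $m\le2l\log A$, for every $J\ge m/q$. Take
$$m=\lfloor2l\log A-2\Delta^*-K_\epsilon\rfloor,\qquad J=\lceil m/q\rceil.$$
For a suitable $K_\epsilon$, condition (4.10) holds. Moreover, $m\ge1$ for all $l\ge l_\epsilon$, with $l_\epsilon$ independent of $d$. Since $b\ge c\log d$, we obtain $b2^m\ge c_\epsilon D^-$ points. □

## 5 From the hypothesis class to the excess loss class

The symmetry $h\mapsto1-h$ allows us to transfer both bounds to the excess loss class. Let $R_n=\sup_\mu\mathbb ER(\mathcal G_l/\mu_n)$.

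**Lemma 5.1** *For every $C>0$ and either loss, $\frac12R_n\le\mathcal E_n(\mathcal H_l)\le8R_n$.*

*Proof* Both losses are 2-Lipschitz in the prediction on $[0,1]$. By contraction,
$$R(\mathcal F/\mu_n)\le4R((\mathcal H_l-h^*)/\mu_n)\le4R(\mathcal G_l/\mu_n).$$
Symmetrization costs another factor of two, which proves the upper bound.

For the lower bound, let $Y$ be uniform on $\{0,1\}$ and independent of $X$. For either loss, with $g=2h-1$,
$$L(h)-L(1-h)=(1-2Y)g(X).$$
This function has mean zero and is a difference of two elements of $\mathcal F$. The variables $1-2Y_i$ are independent uniform signs, and the law of $X$ is arbitrary. Hence $2\mathcal E_n(\mathcal H_l)\ge R_n$. □

**Theorem 5.2** *Let $C>4$ and $B>0$, and let the loss be the square or absolute loss with labels in $[0,1]$. There are constants $c,K>0$, depending only on $B$ and $C$, such that for all $n,l,d\ge1$, with $D^\pm$ as in (1.1),*
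$$c\min\{1,\sqrt{D^-/n}\}\le\mathcal E_n(\mathcal H_l)\le K\min\{1,\sqrt{D^+/n}\}.$$

*Proof* The upper bound follows from Theorems 3.1 and 3.3, the inequality $R_n\le1$, and Lemma 5.1.

For the lower bound, fix $\epsilon=\frac14\min\{a,\tanh(CB/2)\}$. We claim that for every $l$ there are $D\ge cD^-$ points on which each sign function $s$ satisfies $sg\ge2\epsilon$ for some $g\in\mathcal G_l$. For $l\ge l_\epsilon$, this is Theorem 4.1. For $l<l_\epsilon$, choose $\max\{1,\lfloor\log d\rfloor\}$ points of $\{\pm B\}^d$ on which the functions $\pm x_i$ realize all sign patterns. The networks $\pm\Phi^{l-1}(\tanh(Cx_i/2))$ then prove the claim.

Let $X$ be uniform on $D'=\min(D,n)$ of these points. For each such point $x$, put $S_x=\sum_i r_i\mathbf 1\{X_i=x\}$. With $\nu=n/D'\ge1$, we have $\mathbb ES_x^2=\nu$ and $\mathbb ES_x^4\le3\nu^2+\nu\le4\nu^2$. Hölder's inequality gives $\mathbb E|S_x|\ge\sqrt\nu/2$. Choosing $g$ to match the signs of the $S_x$ yields
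$$R_n\ge\frac{2\epsilon}n\sum_x\mathbb E|S_x|\ge\epsilon\sqrt{D'/n}.$$
Lemma 5.1 completes the proof. □

## 6 Application

### 6.1 Arbitrary learning algorithms

For the absolute loss, the lower bound applies to every learning rule, even one whose output is not a network.

**Corollary 6.1** *Let $C>4$. For every learning rule using $n$ samples, there is a distribution on $\Omega\times\{0,1\}$ under which its expected absolute loss exceeds $\inf_{h\in\mathcal H_l}\mathbb E_\mu|h(X)-Y|$ by at least $c\min\{1,\sqrt{D^-/n}\}$.*

*Proof* We use the standard testing argument, as in [7]. Let $X$ be uniform on the $D$ points from the preceding proof, with the same $\epsilon$. Choose a uniformly random sign function $s$ on these points, and let
$$\mathbb E[2Y-1\mid X=x]=\beta s(x),\qquad\beta=\frac\epsilon2\min\{1,\sqrt{D/n}\}.$$
Clipping predictions to $[0,1]$ can only decrease the loss. A predictor $(1+g)/2$ with $|g|\le1$ has risk $\frac12-\frac\beta2\mathbb E[s(X)g(X)]$. Some network therefore has risk at most $\frac12-\beta\epsilon$.

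Changing one value $s(x)$ changes the law of the sample by at most $4n\beta^2/D$ in Kullback–Leibler divergence. By Pinsker's inequality, the change in total variation is at most $\epsilon$. The output $(1+\hat g)/2$ of the rule thus satisfies $\mathbb E[s(x)\hat g(x)]\le\epsilon$ for every $x$, where the expectation includes the choice of $s$. Its average excess risk is at least $\beta\epsilon/2$. □

### 6.2 How deep a network can be

E and Wang [8] conclude from their bound that controlling the weights prevents deep networks from overfitting. We can now say exactly how much control is needed.

**Corollary 6.2** *Fix $d\ge1$ and $B,C>0$, and take either loss. Then $\sup_{l\ge1}\mathcal E_n(\mathcal H_l)\to0$ as $n\to\infty$ if and only if $C\le4$. If $C>4$ and*
$$l=(\lambda+o(1))\frac{\log n}{\log(C/4)},$$
*then $\mathcal E_n(\mathcal H_l)$ tends to zero for $\lambda<\max\{1/2,2/d\}$, and stays bounded away from zero for $\lambda>\max\{1/2,2/d\}$.*

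*Proof* The assertions for $C>4$ follow from Theorem 5.2. Suppose that $A\le1$. If $u$ has oscillation at most $2\omega$, then $\tanh(A(u+t))$ has oscillation at most $2\tanh(A\omega)$. By Lemma 2.1, every element of $\mathcal G_l$ is therefore within $\Phi^{l-1}(1)$ of a constant in $[-1,1]$. Hence
$$R_n\le n^{-1/2}+\Phi^{l-1}(1),$$
and $\Phi^{l-1}(1)\to0$ as $l\to\infty$. Inequality (3.1) remains valid and gives $R_n\le K(\sqrt{\log(2d)}+l)/\sqrt n$. Use the first estimate for $l>n^{1/4}$ and the second for $l\le n^{1/4}$, and apply Lemma 5.1. □

## References

1. Bartlett, P.L.: The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. IEEE Trans. Inf. Theory **44**, 525–536 (1998)
2. Bartlett, P.L., Foster, D.J., Telgarsky, M.: Spectrally-normalized margin bounds for neural networks. In: Advances in Neural Information Processing Systems 30 (2017)
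3. Bartlett, P.L., Mendelson, S.: Rademacher and Gaussian complexities: risk bounds and structural results. J. Mach. Learn. Res. **3**, 463–482 (2002)
4. Blum, M., Luby, M., Rubinfeld, R.: Self-testing/correcting with applications to numerical problems. J. Comput. Syst. Sci. **47**, 549–595 (1993)
5. Bronshtein, E.M.: ε-entropy of convex sets and functions. Sib. Math. J. **17**, 393–398 (1976)
6. Bruck, J., Smolensky, R.: Polynomial threshold functions, AC⁰ functions, and spectral norms. SIAM J. Comput. **21**, 33–42 (1992)
7. Devroye, L., Lugosi, G.: Lower bounds in pattern recognition and learning. Pattern Recogn. **28**, 1011–1018 (1995)
8. E, W., Wang, Y.: Optimal convergence rate of the universal estimation error. Res. Math. Sci. **4**, 2 (2017)
9. Golowich, N., Rakhlin, A., Shamir, O.: Size-independent sample complexity of neural networks. In: Conference on Learning Theory (2018)
10. Hartman, P.: On functions representable as a difference of convex functions. Pac. J. Math. **9**, 707–713 (1959)
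11. Koltchinskii, V., Panchenko, D.: Empirical margin distributions and bounding the generalization error of combined classifiers. Ann. Stat. **30**, 1–50 (2002)
12. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
13. Lupanov, O.B.: On the synthesis of circuits from threshold elements. Probl. Kibern. **26**, 109–140 (1973)
14. Nakhleh, J., Nowak, R.D.: Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546 (2026)
15. Neyshabur, B., Tomioka, R., Srebro, N.: Norm-based capacity control in neural networks. In: Conference on Learning Theory (2015)
16. Siegelmann, H.T., Sontag, E.D.: On the computational power of neural nets. J. Comput. Syst. Sci. **50**, 132–150 (1995)
17. Veselý, L., Zajíček, L.: Delta-convex mappings between Banach spaces and applications. Diss. Math. **289** (1989)
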